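# A FIRST-ORDER PROOF OF THE YANG–BURER THEOREM ON THE TWO-TRUST-REGION SUBPROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-trust-region subproblem (TTRS) asks for the minimum of a quadratic function on the intersection of two ellipsoids. For two transversal ellipses in the plane, Yang and Burer showed that four explicit families generate all quadratics that are nonnegative on the intersection, and hence give an exact convex relaxation. Their proof classifies quadratics by their orders of vanishing along the boundary. We give a short, self-contained proof that compares only values and gradients at two points. With Yuan's lemma, the argument also covers tangent ellipses whose interiors meet. It likewise yields a generating family in every dimension, provided the intersection has nonempty interior and the fourth family is enlarged.

**Key words.** trust-region subproblem, semidefinite programming, nonnegative quadratics, extreme rays

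**AMS subject classifications.** 90C20, 90C22, 90C26

## 1. Introduction

The subject of this paper is the two-trust-region subproblem of Celis, Dennis, and Tapia [6]:

$$
\text{(TTRS)}\qquad v^*:=\min_{x\in\mathbb R^n}\ x^TCx+2c^Tx\quad\text{s.t.}\quad g_i(x):=1-(x-a_i)^TA_i(x-a_i)\ge0,\quad i=1,2.
$$

Here $C$ is symmetric and $A_1,A_2$ are symmetric positive definite. We write $E_i:=\{x:g_i(x)\ge0\}$ and $F:=E_1\cap E_2$, and we assume throughout that $F$ has nonempty interior.

With one ellipsoid, the basic semidefinite-programming (SDP) relaxation is exact [9]. With two it can have a gap, although the problem remains solvable in polynomial time [2]. The paper [4] narrows the gap using products of supporting linear inequalities, known as RLT (reformulation-linearization technique) constraints. Further strengthenings appear in [1, 5], and the papers [3, 7] give exact formulations for two balls.

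For $n=2$ and transversal boundaries, Yang and Burer [11] close the gap with *lifted* RLT constraints. Their main result [11, Theorem 4.3] says that every quadratic nonnegative on $F$ is minorized there by a multiple of a member of one of four families. Its proof uses twelve auxiliary results about *breaks*, the orders to which a quadratic vanishes along the two ellipses. It ends with a case analysis on the breaks and the number of zeros. We know of no other proof. The recent classifications [13, 14] for other planar regions also proceed by enumerating boundary contacts.

Our goal is to prove the theorem without breaks. The new step is Lemma 3.1. Suppose a nonconvex $f$ is nonnegative on $F$, but no $f-\varepsilon g_2$ with $\varepsilon>0$ is. Then the second constraint is inactive at every minimizer of $f-\varepsilon g_2$ on $F$. Letting $\varepsilon\to0$ produces a zero of $f$ at which the gradient is normal to $E_1$, even if that zero is a corner of $F$. One such point for each ellipse determines the form of $f$.

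The rest of the framework comes from [11]. This includes the four families, the use of minorization (in particular by $g_i$), and the final distinction between two contact points and one. The planar normal forms in those two cases correspond to Proposition 3.10 and Lemma 3.6 of [11], and we prove them afresh. Passing to the limit in the optimality conditions of perturbed problems is a standard device, used for example in McShane's proof of the multiplier rule [8].

Section 2 describes the four families and the resulting relaxation. Sections 3 and 4 prove the theorem, as Theorem 4.1, using only calculus and linear algebra. Section 5, which that proof does not need, removes transversality and treats general $n$.

### 1.1. Notation, terminology, and transversality

A *quadratic* is a polynomial of degree at most two. A *form centered at $y$* is a function $(x-y)^TH(x-y)$ with $H$ symmetric. These are exactly the quadratics whose value and gradient vanish at $y$. We write $M\bullet X:=\operatorname{trace}(M^TX)$ and use $\operatorname{bd}$ for the boundary.

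The *vertices* of $F$ are the points of $\operatorname{vert}(F):=\operatorname{bd}(E_1)\cap\operatorname{bd}(E_2)$. A vertex $y$ is *transversal* if $\nabla g_1(y)$ and $\nabla g_2(y)$ are linearly independent. That every vertex is transversal is a standing assumption of [11]. We state it wherever we use it.

## 2. Valid quadratics and relaxations of TTRS

This section recalls the objects introduced in [11] and explains why Theorem 4.1 closes the relaxation gap.

### 2.1. Valid quadratics

A quadratic is *valid* if it is nonnegative on $F$. The valid quadratics form a closed convex cone $\mathcal K$, of the kind studied in [10]. This cone contains no line because $F$ has nonempty interior. We write $f\succeq g$, and say that $g$ *minorizes* $f$, if $f-g$ is valid.

For $y\in\operatorname{bd}(E_i)$, let $T_{yE_i}(x):=1-(y-a_i)^TA_i(x-a_i)$. Expanding gives

$$
2T_{yE_i}(x)=g_i(x)+(x-y)^TA_i(x-y).\tag{1}
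$$

Thus $T_{yE_i}$ vanishes at $y$, is positive on $E_i\setminus\{y\}$, and has gradient $\tfrac12\nabla g_i(y)\ne0$. Also, (1) gives $g_i(y+t(x-y))=2t\,T_{yE_i}(x)+O(t^2)$. So at a vertex $y$,

$$
T_{yE_1}(x)>0,\ \ T_{yE_2}(x)>0\quad\Longrightarrow\quad y+t(x-y)\in F\ \text{ for all small }t>0.\tag{2}
$$

### 2.2. The four families

Let $n=2$. For $y\ne z$, put $L_{yz}(x):=\det(x-y,\,x-z)$. This is an affine function whose zero set is the line through $y$ and $z$.

**Proposition 2.1.** *Let $y\in F\cap\operatorname{bd}(E_1)$ and $z\in F\cap\operatorname{bd}(E_2)$ be distinct. There is a least $\lambda$ for which $T_{yE_1}T_{zE_2}+\lambda L_{yz}^2$ is valid. This number, denoted $\lambda_{yz}$, is negative.*

*Proof.* The set of such $\lambda$ is closed. It is bounded below because $L_{yz}$ is nonzero somewhere on $F$. Let $\sigma>0$ be a lower bound on the eigenvalues of $A_1$ and $A_2$. By (1), for $x\in F$,

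$$
4\,T_{yE_1}(x)T_{zE_2}(x)\ge\sigma^2\|x-y\|^2\|x-z\|^2\ge\sigma^2L_{yz}(x)^2 .
$$

So the set contains $-\sigma^2/4$. ∎

Let $\mathcal G\subseteq\mathcal K$ consist of the nonnegative multiples of the quadratics in Table 1.

**Table 1.** *The generators of $\mathcal G$, from* [11].

| Name | Quadratic | Conditions |
|---|---|---|
| ellipsoid | $g_i$ | $i\in\{1,2\}$ |
| PSD | $f$ | $f$ valid and convex |
| vertex RLT | $T_{yE_1}T_{yE_2}$ | $y\in\operatorname{vert}(F)$ |
| lifted RLT | $T_{yE_1}T_{zE_2}+\lambda_{yz}L_{yz}^2$ | $y,z$ as in Proposition 2.1 |

The ellipsoid and vertex RLT quadratics are clearly nonzero. So is each lifted RLT quadratic, since it is positive at $(y+z)/2$.

### 2.3. The exact relaxation

The *linearization* of $f(x)=x^TRx+2r^Tx+\rho$ is

$$
\hat f(x,X):=R\bullet X+2r^Tx+\rho=f(x)+R\bullet(X-xx^T).\tag{3}
$$

Let $v(\mathcal G)$ be the infimum of $C\bullet X+2c^Tx$ over all $(x,X)$ such that $X-xx^T$ is positive semidefinite and $\hat g(x,X)\ge0$ for every ellipsoid, vertex RLT, and lifted RLT quadratic $g$.

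Theorem 4.1 will show that every nonzero member of $\mathcal K$ is minorized by a nonzero member of $\mathcal G$. As in [11], this has the following consequence.

**Corollary 2.2.** *Let $n=2$, and let every vertex be transversal. Then $\mathcal G$ contains every extreme ray of $\mathcal K$, every valid quadratic is a finite sum of members of $\mathcal G$, and $v(\mathcal G)=v^*$.*

*Proof.* Let $f$ span an extreme ray, and take a nonzero $g\in\mathcal G$ with $f\succeq g$. The decomposition $f=g+(f-g)$ forces $f$ to be a positive multiple of $g$. The second claim follows because a finite-dimensional closed convex cone containing no line is generated by its extreme rays.

Taking $X=xx^T$ with $x\in F$ shows $v(\mathcal G)\le v^*$. Conversely, let $(x,X)$ be feasible for the relaxation. By (3), $g_i(x)\ge\hat g_i(x,X)\ge0$, so $x\in F$. Again by (3), $\hat f(x,X)\ge f(x)\ge0$ for every convex valid $f$. Hence every member of $\mathcal G$, and so of $\mathcal K$, has a nonnegative linearization at $(x,X)$. Applying this to $x^TCx+2c^Tx-v^*$ gives $v(\mathcal G)\ge v^*$. ∎

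## 3. Local analysis at contact points

The two lemmas of this section hold for every $n$ and do not use transversality. We call $y$ a *contact point of $f$ on $E_i$* if

$$
y\in F\cap\operatorname{bd}(E_i),\qquad f(y)=0,\qquad \nabla f(y)=\mu\nabla g_i(y)\ \text{ for some }\mu\ge0 .
$$

The first lemma finds contact points.

**Lemma 3.1.** *Let $f\in\mathcal K$ be nonconvex, and let $\{i,j\}=\{1,2\}$. If $f-\varepsilon g_j$ is invalid for every $\varepsilon>0$, then $f$ has a contact point on $E_i$.*

*Proof.* Let $x_\varepsilon$ minimize $f-\varepsilon g_j$ on $F$. The minimum is negative, so

$$
0\le f(x_\varepsilon)<\varepsilon g_j(x_\varepsilon)\le\varepsilon.\tag{4}
$$

In particular $g_j(x_\varepsilon)>0$, so $x_\varepsilon$ is a local minimizer of $f-\varepsilon g_j$ on $E_i$ alone. For small $\varepsilon$ this quadratic is nonconvex and has no unconstrained local minimizer. Hence $x_\varepsilon\in\operatorname{bd}(E_i)$, and the Lagrange condition gives

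$$
\nabla f(x_\varepsilon)-\varepsilon\nabla g_j(x_\varepsilon)=\mu_\varepsilon\nabla g_i(x_\varepsilon),\qquad\mu_\varepsilon\ge0.\tag{5}
$$

By compactness, $x_\varepsilon$ converges to some $y\in F\cap\operatorname{bd}(E_i)$ along a sequence $\varepsilon\to0$. Then $f(y)=0$ by (4). Since $\nabla g_i(y)\ne0$, (5) shows that $\mu_\varepsilon$ converges to some $\mu\ge0$ with $\nabla f(y)=\mu\nabla g_i(y)$. ∎

The second lemma describes a quadratic with two contact points. For $n=2$, it is the classical pencil of conics tangent to two given lines at two given points.

**Lemma 3.2.** *Let $f\in\mathcal K$ have contact points $y$ on $E_1$ and $z$ on $E_2$, with $y\ne z$. Then*

$$
f(x)=\alpha\,T_{yE_1}(x)T_{zE_2}(x)+(x-y)^TH(x-y)
$$

*for some $\alpha\ge0$ and some symmetric $H$ with $H(z-y)=0$. If $n=2$, the last term is a multiple of $L_{yz}^2$.*

*Proof.* Write $S:=T_{yE_1}$ and $T:=T_{zE_2}$. At the midpoint of $y$ and $z$ we have $f\ge0$ and $ST>0$. Choose $\alpha\ge0$ so that $h:=f-\alpha ST$ vanishes there. As $h$ also vanishes at $y$ and $z$, it vanishes on the whole line through them.

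It follows that $\nabla h(y)$ is orthogonal to $z-y$. But $\nabla h(y)=\nabla f(y)-\alpha T(y)\nabla S$ is a multiple of $\nabla S$, and $(z-y)^T\nabla S=S(z)>0$. So $\nabla h(y)=0$, and by symmetry $\nabla h(z)=0$. Therefore $h(x)=(x-y)^TH(x-y)$ with $2H(z-y)=\nabla h(z)=0$.

If $n=2$, then $H$ is a multiple of $uu^T$, where $u\ne0$ is orthogonal to $z-y$. This gives the last claim. ∎

## 4. Global analysis and the main theorem

We can now prove [11, Theorem 4.3]. Since $0\in\mathcal G$, we make explicit that the minorant is nonzero, which is what Corollary 2.2 requires.

**Theorem 4.1 (Yang and Burer).** *Let $n=2$, and let every vertex be transversal. Then every nonzero $f\in\mathcal K$ is minorized by a nonzero $g\in\mathcal G$.*

*Proof.* If $f$ is convex, take $g=f$. If $f\succeq\varepsilon g_j$ for some $j$ and some $\varepsilon>0$, take $g=\varepsilon g_j$. Otherwise, Lemma 3.1 gives contact points $y$ on $E_1$ and $z$ on $E_2$. Write $S:=T_{yE_1}$ and $T:=T_{zE_2}$.

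Suppose $y\ne z$. By Lemma 3.2, $f=\alpha ST+\beta L_{yz}^2$ with $\alpha\ge0$. If $\alpha=0$, validity would give $\beta\ge0$ and $f$ would be convex. So $\alpha>0$, and validity gives $\beta/\alpha\ge\lambda_{yz}$. Thus $f\succeq\alpha(ST+\lambda_{yz}L_{yz}^2)$, a positive multiple of a lifted RLT quadratic.

Suppose $y=z$. Then $y$ is a vertex, and $\nabla f(y)$ is a multiple of each of two independent vectors, so it is zero. Hence $f$ is a form centered at $y$. Since $S$ and $T$ are affine coordinates with origin $y$, we may write

$$
f=pS^2+qST+rT^2 .
$$

By (2) and homogeneity, $f\ge0$ wherever $S,T>0$. By continuity and evenness, $f\ge0$ wherever $ST\ge0$, and in particular $p,r\ge0$. The nonconvex form $f$ is negative somewhere, necessarily at a point with $ST<0$, and this forces $q>0$. Thus $f\succeq qST$, a positive multiple of a vertex RLT quadratic. ∎

## 5. Tangent ellipsoids and higher dimensions

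The two extensions in this section use the following result of Yuan [12].

**Yuan's lemma.** *Let $H_1,H_2$ be symmetric $n\times n$ matrices with $\max\{d^TH_1d,\ d^TH_2d\}\ge0$ for all $d\in\mathbb R^n$. Then $\theta H_1+(1-\theta)H_2$ is positive semidefinite for some $\theta\in[0,1]$.*

### 5.1. When a vertex is not transversal

The paper [11] remarks, without proof, that its main conclusions survive without transversality. Our proof used that assumption only in the case $y=z$, and the next lemma covers what remains of that case.

**Lemma 5.1.** *For any $n$, let $f\in\mathcal K$ be nonconvex. Suppose a nontransversal vertex $y$ is a contact point of $f$ on both ellipsoids. Then $f\succeq\varepsilon g_j$ for some $j$ and some $\varepsilon>0$.*

*Proof.* Write $\nabla f(y)=\mu_i\nabla g_i(y)$ with $\mu_i\ge0$. Then each $h_i:=f-\mu_ig_i$ is a form centered at $y$. The functions $T_{yE_1}$ and $T_{yE_2}$ are proportional, and the factor is positive because both are positive in the interior of $F$.

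Let $T_{yE_1}(x)>0$. By (2), the ray from $y$ through $x$ has a last point $w\ne y$ in $F$. Some $g_i$ vanishes at $w$, so $h_i(w)=f(w)\ge0$, and hence $h_i(x)\ge0$. Thus $\max\{h_1,h_2\}\ge0$ on an open half-space whose boundary contains $y$. By evenness and continuity, the inequality holds everywhere. Yuan's lemma now gives

$$
f=\theta\mu_1g_1+(1-\theta)\mu_2g_2+h,
$$

where $\theta\in[0,1]$ and $h:=\theta h_1+(1-\theta)h_2$ is nonnegative and convex. Since $f$ is nonconvex, at least one of $\theta\mu_1$ and $(1-\theta)\mu_2$ is positive. ∎

**Corollary 5.2.** *Theorem 4.1 and Corollary 2.2 hold for any two ellipses whose interiors meet.*

*Proof.* The proof of Theorem 4.1 reaches the case $y=z$ only when $f$ is nonconvex and no $\varepsilon g_j$ with $\varepsilon>0$ minorizes $f$. By Lemma 5.1, the vertex $y$ is then transversal. ∎

### 5.2. When $n$ is arbitrary

Let $\mathcal G'$ be defined like $\mathcal G$, with the lifted RLT family replaced by all *valid* quadratics of the form

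$$
T_{yE_1}(x)T_{zE_2}(x)+(x-y)^TH(x-y),\qquad H=H^T,\quad H(z-y)=0,\tag{6}
$$

where $y\in F\cap\operatorname{bd}(E_1)$ and $z\in F\cap\operatorname{bd}(E_2)$ are distinct.

**Theorem 5.3.** *For any two ellipsoids in $\mathbb R^n$ whose interiors meet, every nonzero $f\in\mathcal K$ is minorized by a nonzero member of $\mathcal G'$. Consequently, every valid quadratic is a finite sum of members of $\mathcal G'$.*

*Proof.* As in Theorem 4.1, we may assume that $f$ is nonconvex and is minorized by no $\varepsilon g_j$ with $\varepsilon>0$. Define $y,z,S,T$ as there.

If $y\ne z$, apply Lemma 3.2. Suppose $\alpha=0$. Then $f$ vanishes at $(y+z)/2$, which is interior to $F$ by strict convexity of the ellipsoids. That point would be an unconstrained local minimizer of the nonconvex $f$, which is impossible. So $\alpha>0$, and $f/\alpha$ has the form (6).

If $y=z$, the vertex is transversal by Lemma 5.1, so $f$ is a form centered at $y$. By (2) and homogeneity, $f\ge0$ wherever $ST>0$. Hence $\max\{f,-ST\}\ge0$ everywhere. By Yuan's lemma, $\theta f-(1-\theta)ST$ is nonnegative and convex for some $\theta\in[0,1]$. We have $\theta\ne0$ because $ST$ takes positive values, and $\theta\ne1$ because $f$ is nonconvex. So $f\succeq\theta^{-1}(1-\theta)ST$.

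The last claim follows as in Corollary 2.2. ∎

The cuts proposed for $n>2$ in [11, section 5.3] have the form (6) with $H$ negative semidefinite. Theorem 5.3 places no sign condition on $H$, so it does not decide the question, raised there, of whether that smaller family closes the gap.
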